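# Unbiased Fréchet Distance Estimation from $p+1$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unbiased estimation of the Fréchet distance (i.e. the squared 2-Wasserstein distance) between two unknown Gaussian distributions on $\mathbb R^p$. This is the quantity reported as the Fréchet Inception Distance (FID). The best previous construction needs $2p+1$ samples from each distribution. We prove that $p+1$ samples from each are both sufficient and necessary. We give the minimum variance unbiased estimator explicitly and determine its variance up to a universal constant, for every pair of Gaussians and every admissible sample size, with no assumption on conditioning. When the two distributions coincide and $N$ samples are drawn from each, the variance has order $\sum_j j\lambda_j^2/N^2$, where $\lambda_1\ge\dots\ge\lambda_p$ are the covariance eigenvalues. No test can detect a distance of smaller order than the corresponding standard deviation. Finally, we show that the average distance over $m$ heterogeneous tasks can be estimated with error $O(m^{-1/2})$ from $p+1$ samples per distribution, and cannot be estimated consistently from $p$.

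## 1 Introduction

The Fréchet distance between Gaussian distributions [10] is a standard score for generative models of images [13], audio [15] and molecules [22]. The evaluator embeds real and generated data in $\mathbb R^p$, fits a Gaussian to each sample, and reports the distance between the fits. There are two difficulties. First, the dimension ($p=2048$ for the FID) is often comparable to the sample size, and the plug-in estimate is then biased enough to reverse the ranking of two models [5, 9]. Second, scores are often averaged over many small samples from different distributions. Averaging reduces the variance and leaves the bias in place.

**Practical Applications.** Class-conditional generators are evaluated by computing one distance per class and averaging over classes [19, 3]. The number of classes may be large, while the number of real examples in each class is fixed by the dataset. The same situation arises when a score is averaged over prompts, clients or minibatches. In each case, one needs to know how small the individual samples may be before a systematic error becomes unavoidable.

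**Motivation.** Bińkowski et al. [5] proved that the FID has no unbiased estimator over classes that contain Gaussian mixtures. Their argument leaves the Gaussian family itself open. Chong and Forsyth [9] reduce the bias by extrapolating in the sample size. Tiomoko and Couillet [23] obtain error $o(p)$ for well-conditioned covariances when the ratio of dimension to sample size tends to a limit below one. Koltchinskii [17] studies bias reduction for smooth trace functionals. Chen, Li, Tian and Zhu [8] analyse the plug-in and extrapolated estimators, and obtain the optimal worst-case sample complexity when one of the two distributions is known. None of these estimators is unbiased.

The closest work is the recent preprint [1]. It constructs an exactly unbiased estimator with finite variance when both samples have at least $2p+1$ points. It does so by splitting $\operatorname{tr}(\Sigma_1\Sigma_2)^{1/2}$ into components that sampling rescales by known factors.

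In this paper, we show that the exact threshold is $p+1$. We also undo known rescaling factors, in our case the classical ones for zonal polynomials [20]. The main work is to prove that the resulting series has small variance all the way down to the threshold. For this we use the principle, due to Barankin and Parzen [2, 21], that the variance of the best unbiased estimator is a reproducing kernel norm of the target. For Wishart data, these norms are the ones computed by Faraut and Korányi [11]. We know of no earlier result that gives the threshold, or the order of the optimal variance at every pair of covariances.

**Table 1: Notation.**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $N_a$ | Size of sample $a\in\{1,2\}$ | $n_a,\ \nu_a$ | $N_a-1$ and $n_a/2$ |
| $n$ | $\min(n_1,n_2)$ | $\lambda_j(A)$ | $j$-th largest eigenvalue |
| $s_j$ | $\lambda_j(\Sigma_1\Sigma_2)^{1/2}$ | $\sigma_j(A)$ | $j$-th largest singular value |
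| $h_{ij}$ | $s_is_j/(s_i+s_j)$ | $H$ | $\sum_{i,j}h_{ij}^2$ |
| $\lVert A\rVert,\ \lVert A\rVert_F$ | Operator and Frobenius norms | $\mathsf C$ | A universal constant that may change between lines |

**Contributions.** We make four contributions. In Section 3, we give an explicit estimator that is defined whenever $N_1,N_2\ge p+1$. In Section 4, we prove that it is unbiased and bound its variance from both sides. In the same section, we show that for equal distributions its standard deviation matches the detection limit of arbitrary procedures. In Section 5, we prove that no unbiased estimator exists if either sample has at most $p$ points, and that the same threshold governs pooling over many tasks.

## 2 Preliminaries

This section introduces the polynomials from which the estimator is built, and states the problem. Table 1 collects the notation.

**Zonal Polynomials.** A partition $\kappa=(\kappa_1\ge\dots\ge\kappa_p\ge0)$ has size $|\kappa|=\sum_i\kappa_i$ and boxes $(i,j)$ with $1\le j\le\kappa_i$. Unless stated otherwise, partitions have at most $p$ non-zero parts.

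**Definition 2.1.** The zonal polynomial $C_\kappa(X)$ is the homogeneous symmetric polynomial of degree $|\kappa|$ in the eigenvalues of $X$ defined in [20, Chapter 7]. It is normalised by $\sum_{|\kappa|=k}C_\kappa(X)=(\operatorname{tr}X)^k$. We write
$$
(\nu)_\kappa=\prod_{(i,j)\in\kappa}\Big(\nu+j-1-\frac{i-1}2\Big),\qquad
\beta_\kappa=\prod_{(i,j)\in\kappa,\ (i,j)\ne(1,1)}\Big(j-1-\frac{i-1}2\Big).
$$

**Remark 2.2.** For $|\kappa|\ge1$, the number $\beta_\kappa$ is the derivative of $(\nu)_\kappa$ at $\nu=0$. It vanishes if $\kappa$ contains the box $(3,2)$. If the boxes are read row by row, the $l$-th has a factor of modulus at most $l-1$. Hence $|\beta_\kappa|\le(|\kappa|-1)!$. The other facts that we need are in Appendix A.

**Problem Formulation.** The parameter is $\theta=(\mu_1,\Sigma_1,\mu_2,\Sigma_2)$, with $\mu_a\in\mathbb R^p$ and $\Sigma_a\succ0$. For $a=1,2$, we observe $N_a$ draws from $\mathcal N(\mu_a,\Sigma_a)$, all independent. The target is
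$$
D(\theta)=\|\mu_1-\mu_2\|^2+\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2F,\qquad F=\sum_{j=1}^ps_j .
$$
An estimator is unbiased if it is integrable with mean $D(\theta)$ for every $\theta$.

Let $\bar X_a$ be the sample mean, $W_a$ the centred scatter matrix, and $S_a=W_a/n_a$. Then $W_a\sim\mathrm{Wishart}(n_a,\Sigma_a)$. The statistics $\bar X_1,\bar X_2,W_1,W_2$ are independent, and jointly they are complete and sufficient.

## 3 Our Estimator

Throughout this section, $N_1,N_2\ge p+1$. The only difficult term in $D$ is $F$.

### 3.1 The Log-Determinant Representation

Let $\rho_0(dt)=t^{-3/2}dt/(2\pi)$ on $(0,\infty)$. Since $\int\log(1+tx)\rho_0(dt)=\sqrt x$, we have
$$
F=\int\log\det(I+t\Sigma_1\Sigma_2)\,\rho_0(dt).\tag{1}
$$
We estimate the integrand for each $t$ and then integrate.

### 3.2 The Unbiased Series

Define $\Psi=\sum_{k\ge1}\Psi_k$, where
$$
\Psi_k(X)=\frac{(-1)^{k-1}}{4^k\,k!}\sum_{|\kappa|=k}\frac{\beta_\kappa\,C_\kappa(X)}{(\nu_1)_\kappa(\nu_2)_\kappa}.
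$$
Since $\nu_a\ge p/2$, we have $(\nu_a)_\kappa\ge2^{-k}\prod_i\kappa_i!\ge(2p)^{-k}k!$. By Remark 2.2, every $X$ with non-negative eigenvalues satisfies
$$
|\Psi_k(X)|\le\frac{(p^2\operatorname{tr}X)^k}{(k!)^2},\tag{2}
$$
so the series converges. Our estimator is
$$
\hat F=\int\Psi(tW_1W_2)\,\rho_0(dt),\qquad
\hat D=\|\bar X_1-\bar X_2\|^2+\frac{\operatorname{tr}W_1}{N_1}+\frac{\operatorname{tr}W_2}{N_2}-2\hat F.\tag{3}
$$
It has no tuning parameter. Appendix C shows how to approximate it with polynomially many arithmetic operations.

## 4 Unbiased Estimation for a Single Task

In this section, we show that $p+1$ samples suffice and we determine the variance. Let $T_1$ be the positive definite solution of $T_1\Sigma_1T_1=\Sigma_2$, and let $T_2=T_1^{-1}$. These are the linear parts of the two optimal transport maps. Put $\delta=\mu_1-\mu_2$, $\Omega=\Sigma_1/N_1+\Sigma_2/N_2$, and
$$
V=4\delta^\top\Omega\delta+2\operatorname{tr}\Omega^2+\sum_{a=1}^2\frac2{n_a}\Big\|\Sigma_a^{1/2}\Big(\frac{n_a}{N_a}I-T_a\Big)\Sigma_a^{1/2}\Big\|_F^2 .
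$$
Since $\frac12\min(s_i,s_j)\le h_{ij}\le\min(s_i,s_j)$, the quantity $H$ of Table 1 satisfies
$$
\tfrac14\sum_jj\,s_j^2\le H\le2\sum_jj\,s_j^2 .
$$

**Theorem 4.1 (Unbiased Estimation).** *Let $N_1,N_2\ge p+1$. For every $\theta$, the integral in (3) converges absolutely almost surely, and the following hold.*

1. *$\mathbb E\hat D=D$, and $\hat D$ has the smallest variance among all unbiased estimators.*
2. *The variance satisfies*
$$
V+\frac{H}{3n^2}\le\operatorname{Var}\hat D\le V+\mathsf C\,\frac H{n^2}.
$$

The constant does not depend on $p$, on the sample sizes or on the covariances. In particular, the variance does not blow up at the threshold.

**Corollary 4.2.** *Let $N_1,N_2\ge p+1$, $L=\max_a\|\Sigma_a\|$ and $\tau=\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2$. Then*
$$
\operatorname{Var}\hat D\le\mathsf C\Big(\frac{LD}n+\frac{\tau^2}{n^2}\Big).
$$
*If both distributions equal $\mathcal N(\mu,\Sigma)$, then $\operatorname{Var}\hat D$ is within universal constant factors of $n^{-2}\sum_jj\,\lambda_j(\Sigma)^2$.*

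**Remark 4.3.** By completeness, every unbiased estimator that depends only on the sample means and covariances equals $\hat D$ almost surely. Theorem 4.1 therefore gives the variance of any such estimator, however it is computed.

The next proposition shows that the scale $\sqrt H/n$ is not an artefact of insisting on unbiasedness.

**Proposition 4.4.** *Fix $\Sigma\succ0$ and compute $H$ at $\Sigma_1=\Sigma_2=\Sigma$. Suppose that the second distribution is known to be $\mathcal N(0,\Sigma)$, and that $N\ge p$ samples are drawn from $\mathcal N(0,\Sigma_1)$. For every test of $\Sigma_1=\Sigma$ against $D\ge\sqrt H/(18N)$, the type I error and the worst-case type II error sum to at least $3/4$.*

The corollary and the proposition are proved in Appendices B.2 and B.3.

### 4.1 Sketch of Proof for Theorem 4.1

The full argument is in Appendix B.1. Taking expectations term by term shows that $\Psi(tW_1W_2)$ is unbiased for the integrand of (1) when $t\operatorname{tr}(\Sigma_1\Sigma_2)<1$. For large $t$, the series of expectations diverges, so another argument is needed.

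We write nearby covariances as $A_a(I+Z_a)A_a^\top$, where $A_aA_a^\top=\Sigma_a$, and let $Z_1,Z_2$ be complex symmetric matrices of norm less than one. A target has a square-integrable unbiased estimator on this neighbourhood exactly when its Taylor coefficients in $(Z_1,Z_2)$ have a finite weighted norm. The proof has four parts.

1. We show that the integrand of (1) is holomorphic in $(Z_1,Z_2)$. For fixed $Z_2$, it equals a constant plus $\log\det(I+Z_1Q)$, where $Q$ is a contraction whose singular values are controlled uniformly in $Z_2$.
2. We bound the norm at the threshold $n_1=n_2=p$. For $n_2=p+1$, the norm in $Z_2$ is a Hardy norm, which a supremum dominates. We move the cost of the missing sample onto $Z_1$, where the coefficients are explicit.
3. We use completeness to identify the resulting estimator with $\Psi(tW_1W_2)$.
4. We integrate over $t$. Keeping the inner products between different values of $t$ gives the sharp quantity $H$.

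## 5 Pooled Estimation over Many Tasks

In this section, we show that the threshold cannot be lowered. The obstruction is stronger than a failure of unbiasedness: two populations of tasks can generate identically distributed data and still have different mean distances.

**Theorem 5.1 (Necessity of $p+1$ Samples).** *Let $1\le\min(N_1,N_2)\le p$, and let $\Theta$ be any non-empty open set of parameters. There are compactly supported probability measures $\pi_+,\pi_-$ on $\Theta$ under which the data have the same marginal law, while*
$$
\int D\,d\pi_+\ne\int D\,d\pi_- .
$$
*Consequently, no estimator is unbiased on $\Theta$. This remains true if the distribution with the larger sample is known.*

Now consider $m$ tasks with arbitrary parameters $\theta^{(1)},\dots,\theta^{(m)}$. Each supplies independent samples of sizes $N_1$ and $N_2$. The target is $\bar D=\frac1m\sum_iD(\theta^{(i)})$. Let $\hat D^{(i)}$, $L_i$ and $\tau_i$ refer to task $i$.

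**Theorem 5.2 (Pooled Estimation).**

1. *If $N_1,N_2\ge p+1$, then*
$$
\mathbb E\Big(\frac1m\sum_{i=1}^m\hat D^{(i)}-\bar D\Big)^2\le\frac{\mathsf C}{m^2}\sum_{i=1}^m\Big(\frac{L_iD(\theta^{(i)})}n+\frac{\tau_i^2}{n^2}\Big).
$$
2. *If $\min(N_1,N_2)\le p$, then for every non-empty open $\Theta$ there is an $\epsilon>0$ such that, for every $m$ and every estimator $\tilde D$ based on the data of all tasks,*
$$
\sup_{\theta^{(1)},\dots,\theta^{(m)}\in\Theta}\mathbb E|\tilde D-\bar D|\ge\epsilon .
$$

The proofs are in Appendices B.4 and B.5.

## 6 Examples

**One Dimension.** For $p=1$, the mean of a chi variable and Remark 4.3 give
$$
\hat F=\frac{\Gamma(\nu_1)\Gamma(\nu_2)}{2\,\Gamma(\nu_1+\frac12)\Gamma(\nu_2+\frac12)}\sqrt{W_1W_2}.
$$
With two samples from each distribution, this is $\frac\pi2\sqrt{W_1W_2}$.

**Flat and Decaying Spectra.** Let both distributions equal $\mathcal N(\mu,\Sigma)$, and let $N_1=N_2=p+1$. If $\Sigma=I$, then $\hat D$ has standard deviation of order one, although each trace in $D$ has order $p$. If $\lambda_j(\Sigma)=1/j$, the standard deviation has order $\sqrt{\log(2p)}/p$.

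**Inception Features.** For $p=2048$, the construction of [1] needs $4097$ samples from each distribution. The exact requirement in the Gaussian model is $2049$.

## 7 Future Studies

Our results concern Gaussian data. Exact unbiasedness is impossible over general classes [5], and it would be useful to bound the bias of $\hat D$ for nearly Gaussian features. We have not optimised the constant in Theorem 4.1, nor found the size of $\epsilon$ in Theorem 5.2. Lastly, the series for $\Psi$ alternates in sign and we have not implemented it. A numerically stable algorithm for $p+1\le N_a\le2p$ remains to be developed.

## References

[1] Unbiased estimation of the Fréchet Inception Distance between Gaussian feature distributions. arXiv:2612.19971, 2026.

[2] E. W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20, 1949.

[3] Y. Benny, T. Galanti, S. Benaim, and L. Wolf. Evaluation metrics for conditional image generation. *International Journal of Computer Vision*, 129, 2021.

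[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. In *ICLR*, 2018.

[6] T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19, 2013.

[7] S. Caracciolo, A. D. Sokal, and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Advances in Applied Mathematics*, 50, 2013.

[8] Z. Chen, J. Li, K. Tian, and Y. Zhu. Sample-optimal estimation of the Fréchet Inception Distance. arXiv:2610.07114, 2026.

[9] M. J. Chong and D. Forsyth. Effectively unbiased FID and Inception Score and where to find them. In *CVPR*, 2020.

[10] D. C. Dowson and B. V. Landau. The Fréchet distance between multivariate normal distributions. *Journal of Multivariate Analysis*, 12, 1982.

[11] J. Faraut and A. Korányi. Function spaces and reproducing kernels on bounded symmetric domains. *Journal of Functional Analysis*, 88, 1990.

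[12] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[13] M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. In *NeurIPS*, 2017.

[14] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] K. Kilgour, M. Zuluaga, D. Roblek, and M. Sharifi. Fréchet Audio Distance: a reference-free metric for evaluating music enhancement algorithms. In *Interspeech*, 2019.

[16] P. Koev and A. Edelman. The efficient evaluation of the hypergeometric function of a matrix argument. *Mathematics of Computation*, 75, 2006.

[17] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321, 2024.

[18] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Second edition, Oxford University Press, 1995.

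[19] T. Miyato and M. Koyama. cGANs with projection discriminator. In *ICLR*, 2018.

[20] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[21] E. Parzen. Statistical inference on time series by Hilbert space methods, I. Technical report, Stanford University, 1959.

[22] K. Preuer, P. Renz, T. Unterthiner, S. Hochreiter, and G. Klambauer. Fréchet ChemNet Distance: a metric for generative models for molecules in drug discovery. *Journal of Chemical Information and Modeling*, 58, 2018.

[23] M. Tiomoko and R. Couillet. Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions. arXiv:1903.03447, 2019.

## A Technical Desiderata

We state two lemmas from the literature and then prove three of our own. The first collects facts from [20, Chapter 7], [12, Chapter XI] and [18, Chapters VI.10 and VII].

**Lemma A.1.** *Write $k=|\kappa|$.*

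1. *$C_\kappa$ has non-negative coefficients as a polynomial in the eigenvalues. If $X$ has spectral radius below one, then $\det(I-X)^{-\nu}=\sum_\kappa(\nu)_\kappa C_\kappa(X)/|\kappa|!$.*
2. *If $W\sim\mathrm{Wishart}(2\nu,\Sigma)$ with $\nu>(p-1)/2$, and $B$ is symmetric, then $\mathbb EC_\kappa(BW)=2^k(\nu)_\kappa C_\kappa(B\Sigma)$.*
3. *If $X\succ0$ and $O$ is Haar orthogonal, then $C_\kappa(X)=C_\kappa(I)\,\mathbb E\prod_id_i(OXO^\top)^{\kappa_i}$. Here $d_i$ is the ratio of the $i$-th to the $(i-1)$-th leading principal minor.*
4. *$C_\kappa=2^kk!\,J_\kappa/j_\kappa$, where $J_\kappa$ is the Jack polynomial with parameter $2$, and $J_\kappa(I_p)=2^k(p/2)_\kappa$. As symmetric functions in infinitely many variables, the $J_\kappa$ are orthogonal with squared norms $j_\kappa$, for an inner product in which the $k$-th power sum has squared norm $2k$.*

Differentiating the degree-$k$ part of item 1 at $\nu=0$ gives, in every dimension,
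$$
\frac{\operatorname{tr}X^k}k=\sum_{|\kappa|=k}\frac{\beta_\kappa C_\kappa(X)}{k!}.\tag{4}
$$
Taking squared norms in (4) gives $2/k=\sum4^k\beta_\kappa^2/j_\kappa$, summed over partitions of $k$ with any number of parts. Therefore
$$
\alpha_\kappa:=\frac{\beta_\kappa^2\,C_\kappa(I_p)}{k!\,(p/2)_\kappa}=\frac{4^k\beta_\kappa^2}{j_\kappa}
\qquad\text{satisfies}\qquad\sum_{|\kappa|=k}\alpha_\kappa\le\frac2k.\tag{5}
$$

Let $\mathbb D$ be the set of complex symmetric $p\times p$ matrices with $\|Z\|<1$. Use the coordinates $z=(Z_{ii},\ \sqrt2Z_{ij}\text{ for }i<j)$. The Fischer norm $\|\cdot\|_{\mathcal F}$ on polynomials is the one for which the monomials $z^\gamma/\sqrt{\gamma!}$ are orthonormal. Put $\nu_0=(p+1)/2$. The next lemma is from [11]; see also [12, Chapters XI–XIII].

**Lemma A.2.**

1. *The polynomials form a Fischer-orthogonal sum $\bigoplus_\kappa\mathcal P_\kappa$. The space $\mathcal P_\kappa$ consists of homogeneous polynomials of degree $|\kappa|$ and has reproducing kernel $C_\kappa(Z\bar Y)/|\kappa|!$.*
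2. *For $\nu>(p-1)/2$, the holomorphic functions $f=\sum_\kappa f_\kappa$ on $\mathbb D$ with $\|f\|_\nu^2:=\sum_\kappa\|f_\kappa\|_{\mathcal F}^2/(\nu)_\kappa<\infty$ form a Hilbert space $\mathcal H_\nu$. Its reproducing kernel is $\det(I-Z\bar Y)^{-\nu}$.*
3. *For a polynomial $f$, $\|f\|_{\nu_0}^2$ is the mean of $|f|^2$ under the invariant probability measure on symmetric unitary matrices.*

Apply item 3 to $f(rZ)$ and let $r\uparrow1$. For every holomorphic $f$ on $\mathbb D$, we get
$$
\|f\|_{\nu_0}^2\le\sup_{Z\in\mathbb D}|f(Z)|^2.\tag{6}
$$
The same argument applies when $f$ takes values in a finite-dimensional Hilbert space.

A holomorphic function on $\mathbb D^2$ has components $f_{\kappa\eta}\in\mathcal P_\kappa\otimes\mathcal P_\eta$. Its squared norm in $\mathcal H_{\nu_1}\otimes\mathcal H_{\nu_2}$ is
$$
\|f\|_{\nu_1,\nu_2}^2=\sum_{\kappa,\eta}\frac{\|f_{\kappa\eta}\|_{\mathcal F}^2}{(\nu_1)_\kappa(\nu_2)_\eta}.
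$$
We now prove the Wishart case of the principle of [2, 21].

**Lemma A.3.** *Let $\nu>(p-1)/2$ be real. For real $Z\in\mathbb D$, let $P_Z$ be the law $\mathrm{Wishart}(2\nu,I+Z)$. There is a unitary map $g\mapsto f$ from $L^2(P_0)$ onto $\mathcal H_\nu$, characterised by $f(Z)=\mathbb E_{P_Z}g$ for all real $Z\in\mathbb D$. The same holds for two independent Wishart matrices and $\mathcal H_{\nu_1}\otimes\mathcal H_{\nu_2}$.*

*Proof.* The likelihood ratio is
$$
\Lambda_Z=\frac{dP_Z}{dP_0}=\det(I+Z)^{-\nu}\exp\Big(\tfrac12\operatorname{tr}\big[W(I-(I+Z)^{-1})\big]\Big).
$$
For real $Z,Y\in\mathbb D$, the matrix $M=(I+Z)^{-1}+(I+Y)^{-1}-I$ is positive definite, and $(I+Z)M(I+Y)=I-ZY$. The Wishart Laplace transform then gives
$$
\mathbb E_{P_0}\Lambda_Z\Lambda_Y=\det(I-ZY)^{-\nu}.\tag{7}
$$
Hence $\Lambda_Y\mapsto\det(I-\cdot\,Y)^{-\nu}$ preserves inner products. The $\Lambda_Y$ span a dense subspace of $L^2(P_0)$, by uniqueness of Laplace transforms. Their images span a dense subspace of $\mathcal H_\nu$, because a holomorphic function that vanishes at all real points is zero. So the map extends to a unitary, and the reproducing property gives $f(Y)=\langle g,\Lambda_Y\rangle=\mathbb E_{P_Y}g$. Tensor products give the last claim. ∎

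Below, $u$ is uniformly distributed on the unit sphere of $\mathbb R^p$.

**Lemma A.4.** *If complex matrices $Q,Q'$ satisfy $\sigma_j(Q)\sigma_j(Q')\le x_j$ for all $j$, then*
$$
|C_\kappa(Q'Q)|\le C_\kappa(I)\,\mathbb E\Big(\sum_ju_j^2x_j\Big)^{|\kappa|}.
$$

*Proof.* Let $y$ be the vector of moduli of the eigenvalues of $Q'Q$. By Lemma A.1(1), $|C_\kappa(Q'Q)|\le C_\kappa(\operatorname{diag}y)$. For $M\succ0$, the ratio $d_i(M)$ is a Schur complement, so $d_i(M)\le M_{ii}$. Lemma A.1(3), Hölder's inequality and continuity give
$$
C_\kappa(\operatorname{diag}y)\le C_\kappa(I)\,\mathbb E\Big(\sum_ju_j^2y_j\Big)^{|\kappa|}.
$$
The right side is symmetric, convex and non-decreasing in $y\ge0$, so it is monotone under weak majorisation. By the inequalities of Weyl and Horn [4, Chapters II and III], $y$ is weakly majorised by $(\sigma_j(Q)\sigma_j(Q'))_j$. ∎

The last lemma measures the cost of passing from $p+1$ to $p$ degrees of freedom. Define
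$$
w(\kappa)=\frac{(\nu_0)_\kappa}{(p/2)_\kappa}=\prod_{(i,j)\in\kappa}\frac{p+2j-i}{p+2j-i-1}.
$$

**Lemma A.5.** *For $0\le x<1$,*
$$
\sum_{|\kappa|\ge2}w(\kappa)\,\alpha_\kappa\,x^{|\kappa|}\le\mathsf C\,x^2(1-x)^{-2/3}.
$$

*Proof.* Suppose that $\alpha_\kappa\ne0$, and that $\kappa$ has size $k$ and $\ell\le p$ rows. By Remark 2.2, each column $j\ge2$ has at most two boxes, so it contributes at most $(p+2j-1)/(p+2j-3)$ to $w(\kappa)$. The first column contributes $(p+1)/(p+1-\ell)$. The product telescopes, and since $\kappa_1+\ell-1\le k$,
$$
w(\kappa)\le\frac{p+2\kappa_1-1}{p+1-\ell}\le1+\frac{2k-1}{p+1-\ell}.
$$
Thus $w(\kappa)\le2k$ always, and $w(\kappa)\le3$ when $k\le p/2$. By (5), the terms with $k\le p/2$ sum to at most
$$
\sum_{k\ge2}\frac{6x^k}k\le\mathsf Cx^2(1-x)^{-2/3}.
$$

For the other terms, put $\nu'=p/2-1/4$ and $v(\kappa)=(p/2)_\kappa/(\nu')_\kappa$. For $y\ge1/2$ we have $1+\frac1{2y}\le\big(\frac y{y-1/4}\big)^2$. Applying this to each box gives $w\le v^2$.

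Under $\mathrm{Wishart}(2\nu',I+Z)$, the mean of $\log\det W$ is $\log\det(I+Z)$ plus a constant. By (4) and Lemma A.2(1), the $\kappa$-component of $\log\det(I+Z)$ has squared Fischer norm $\alpha_\kappa(p/2)_\kappa$. Lemma A.3 and the Bartlett decomposition therefore give
$$
\sum_{|\kappa|\ge1}\alpha_\kappa v(\kappa)=\operatorname{Var}(\log\det W)=\sum_{i=1}^p\psi'\Big(\nu'-\frac{i-1}2\Big)\le\mathsf C\log(2p).
$$
Here $\psi'$ is the trigamma function, which satisfies $\psi'(y)\le y^{-1}+y^{-2}$.

For $k>p/2$, we have $w\le\sqrt{2k}\,v$ and $\log(2p)\le\mathsf Ck^{1/6}$. These terms therefore sum to at most
$$
\mathsf C\sup_{k\ge2}k^{2/3}x^k\le\mathsf Cx^2(1-x)^{-2/3}.\qquad∎
$$

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4.1

Fix $\theta$ and let $G=\operatorname{diag}(s_1,\dots,s_p)$. Take a singular value decomposition $\Sigma_1^{1/2}\Sigma_2^{1/2}=U_1GU_2^\top$, and put $A_a=\Sigma_a^{1/2}U_a$. Then
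$$
A_aA_a^\top=\Sigma_a,\qquad A_1^\top A_2=G,\qquad T_a=A_a^{-\top}GA_a^{-1}.
$$
Write $\Sigma_a(Z)=A_a(I+Z)A_a^\top$. We will apply Lemma A.3 to the matrices $A_a^{-1}W_aA_a^{-\top}$. For $t>0$, define
$$
q_j(t)=\frac{ts_j^2}{1+ts_j^2},\qquad e_j(t)=\frac{\sqrt t\,s_j}{1+ts_j^2},\qquad c_j(t)=\frac{2ts_j^2}{1+2ts_j^2}.
$$
Elementary integration gives
$$
\int q_j\,d\rho_0=\frac{s_j}2,\qquad\int q_iq_j\,d\rho_0=\int e_ie_j\,d\rho_0=\frac{h_{ij}}2.\tag{8}
$$

**STEP 1.** We extend the integrand of (1) to $\mathbb D^2$. For $Z_2\in\mathbb D$, put $B=tG(I+Z_2)G$. The identity
$$
(I+Z_2)^{-1}+(I+Z_2^*)^{-1}-I=(I+Z_2)^{-1}(I-Z_2Z_2^*)(I+Z_2^*)^{-1}\succeq0
$$
shows that the Hermitian part of $I+B^{-1}$ is at least $I+(2tG^2)^{-1}=\operatorname{diag}(1/c_j(t))$. Hence the complex symmetric matrix
$$
Q_t(Z_2)=(I+B^{-1})^{-1}=I-(I+B)^{-1}
$$
exists. Moreover, $\|Q_t^{-1}v\|\ge\|v\|/c_j(t)$ for every $v$ supported on the coordinates $j,\dots,p$. The min-max principle gives
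$$
\sigma_j(Q_t(Z_2))\le c_j(t)<1\qquad\text{for all }Z_2\in\mathbb D.\tag{9}
$$

Now
$$
\det\big(I+t\Sigma_1(Z_1)\Sigma_2(Z_2)\big)=\det\big(I+t(I+Z_1)G(I+Z_2)G\big)=\det(I+B)\det(I+Z_1Q_t).
$$
By (9), this has no zero on the convex set $\mathbb D^2$. Let $f_t$ be its holomorphic logarithm, chosen real at real points. It is symmetric in $Z_1$ and $Z_2$, and
$$
f_t(Z_1,Z_2)=f_t(0,Z_2)+\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{tr}\big[(Z_1Q_t(Z_2))^k\big].\tag{10}
$$
Applying (10) in each variable shows that, on compact subsets of $\mathbb D^2$, $|f_t|$ is at most a multiple of $\log(1+t)$.

To first order in $Z_2$, we have $Q_t(Z_2)=\operatorname{diag}(q)+\operatorname{diag}(e)Z_2\operatorname{diag}(e)$. The terms of $f_t$ of degree one and two are therefore
$$
\sum_{a,j}q_j(Z_a)_{jj}-\frac12\sum_{a,i,j}q_iq_j(Z_a)_{ij}^2+\sum_{i,j}e_ie_j(Z_1)_{ij}(Z_2)_{ij}.\tag{11}
$$

**STEP 2.** We bound the terms of degree at least two. Let $\rho$ be a point mass or $\rho_0$, and let $f=\int f_t\,\rho(dt)$. By Step 1, $f$ is holomorphic and its Taylor coefficients may be computed under the integral. Define
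$$
\mathcal R(f)=\sum_{|\kappa|+|\eta|\ge2}\frac{\|f_{\kappa\eta}\|_{\mathcal F}^2}{(p/2)_\kappa(p/2)_\eta}
=\sum_{|\kappa|+|\eta|\ge2}w(\kappa)w(\eta)\frac{\|f_{\kappa\eta}\|_{\mathcal F}^2}{(\nu_0)_\kappa(\nu_0)_\eta}.
$$
Put $r=\lceil p/4\rceil$ and $b(t)=(1+2ts_r^2)^{1/3}$. We claim that
$$
\mathcal R(f)\le\frac{\mathsf C}{p^2}\sum_{i,j}\bigg[\Big(\int c_ic_jb\,d\rho\Big)^2+\Big(\int e_ie_j\,d\rho\Big)^2\bigg].\tag{12}
$$

By (11), the term with $|\kappa|=|\eta|=1$ equals $4p^{-2}\sum_{i\le j}(\int e_ie_j\,d\rho)^2$. In every other term, at least one partition has size two or more. Since $w$ increases when boxes are added, those terms satisfy
$$
w(\kappa)w(\eta)\le w(\kappa)^2\,\mathbf 1\{|\kappa|\ge2\}+w(\eta)^2\,\mathbf 1\{|\eta|\ge2\}.
$$
By symmetry, it suffices to bound the sum that comes from the first summand.

Let $f_\kappa(\cdot,Z_2)$ be the $\mathcal P_\kappa$-component of $f(\cdot,Z_2)$. Apply the vector-valued form of (6) in $Z_2$ to finitely many $\kappa$ at once, and then pass to the limit. This gives
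$$
\sum_{|\kappa|\ge2}\sum_\eta w(\kappa)^2\frac{\|f_{\kappa\eta}\|_{\mathcal F}^2}{(\nu_0)_\kappa(\nu_0)_\eta}
\le\sup_{Z_2\in\mathbb D}\sum_{|\kappa|\ge2}w(\kappa)\frac{\|f_\kappa(\cdot,Z_2)\|_{\mathcal F}^2}{(p/2)_\kappa}.\tag{13}
$$
Fix $Z_2$ and write $k=|\kappa|$. By (4) and (10),
$$
f_\kappa(Z_1,Z_2)=(-1)^{k-1}\beta_\kappa\int\frac{C_\kappa(Z_1Q_t)}{k!}\,\rho(dt).
$$
The integrand is the reproducing kernel of $\mathcal P_\kappa$ at $\bar Q_t$. Put $\xi=\sum_ju_j^2c_j(t)c_j(t')$. Then (9) and Lemma A.4 give
$$
\|f_\kappa(\cdot,Z_2)\|_{\mathcal F}^2=\beta_\kappa^2\iint\frac{C_\kappa(\bar Q_{t'}Q_t)}{k!}\,\rho(dt)\rho(dt')
\le\alpha_\kappa(p/2)_\kappa\iint\mathbb E\xi^k\,\rho(dt)\rho(dt').
$$
By Lemma A.5, the right side of (13) is at most
$$
\mathsf C\iint\mathbb E\big[\xi^2(1-\xi)^{-2/3}\big]\,\rho(dt)\rho(dt').
$$

Let $\zeta=\sum_{j\ge r}u_j^2$. For $p\le4$, we have $\zeta=1$. For $p\ge5$, $\zeta$ is a beta variable with $\mathbb E\zeta^{-1}=(p-2)/(p-r-1)\le3/2$. Since $c_j$ is non-increasing in $j$,
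$$
1-\xi\ge\zeta\big(1-c_r(t)c_r(t')\big)\ge\zeta\sqrt{(1-c_r(t))(1-c_r(t'))}.
$$
Hence $(1-\xi)^{-2/3}\le\zeta^{-2/3}b(t)b(t')$. Hölder's and Minkowski's inequalities, together with $\|u_1^2\|_{L^6}\le\mathsf C/p$, yield
$$
\mathbb E\big[\xi^2(1-\xi)^{-2/3}\big]\le b(t)b(t')\,\|\xi\|_{L^6}^2\,(\mathbb E\zeta^{-1})^{2/3}
\le\frac{\mathsf C}{p^2}\,b(t)b(t')\Big(\sum_jc_j(t)c_j(t')\Big)^2.
$$
Expanding the square and integrating proves (12).

It remains to pass to the actual sample sizes. Each box contributes a factor $(p+y)/(n_a+y)\le1$ to $(p/2)_\kappa/(\nu_a)_\kappa$, where $y=2(j-1)-(i-1)$. If $|\kappa|+|\eta|\ge2$, at least two boxes of the pair have $y\le2$. Each of these contributes at most $(p+2)/(n+2)\le3p/n$. Therefore
$$
\sum_{|\kappa|+|\eta|\ge2}\frac{\|f_{\kappa\eta}\|_{\mathcal F}^2}{(\nu_1)_\kappa(\nu_2)_\eta}\le\frac{9p^2}{n^2}\,\mathcal R(f).\tag{14}
$$

**STEP 3.** We prove unbiasedness. Take $\rho$ to be the point mass at $t$. The constant term of $f_t$ is $\log\det(I+tG^2)$. Together with (11), (12) and (14), this gives
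$$
\|f_t\|_{\nu_1,\nu_2}\le\mathsf Cp\,\min\big\{ts_1^2,\ (ts_1^2)^{1/3}\big\}.\tag{15}
$$
By Lemma A.3, there is a function $g_t(W_1,W_2)$ whose $L^2$ norm under $\theta$ is $\|f_t\|_{\nu_1,\nu_2}$, and whose mean is $\log\det(I+t\Sigma_1'\Sigma_2')$ under all covariances $0\prec\Sigma_a'\prec2\Sigma_a$.

Consider the non-empty open subset of these covariances on which $t\operatorname{tr}(\Sigma_1'\Sigma_2')<1$. Two applications of Lemma A.1(2) give
$$
\mathbb EC_\kappa(W_1W_2)=4^k(\nu_1)_\kappa(\nu_2)_\kappa C_\kappa(\Sigma_1'\Sigma_2').
$$
Hence $\mathbb E|\Psi_k(tW_1W_2)|\le(t\operatorname{tr}\Sigma_1'\Sigma_2')^k/k$, and we may take expectations term by term. By (4),
$$
\mathbb E\Psi(tW_1W_2)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{tr}\big[(t\Sigma_1'\Sigma_2')^k\big]=\log\det(I+t\Sigma_1'\Sigma_2').
$$
The Wishart family is complete on any open set of covariances, and its members are mutually absolutely continuous. So $g_t=\Psi(tW_1W_2)$ almost surely. In particular, $\Psi(tW_1W_2)$ corresponds to $f_t$ under Lemma A.3 for every $t>0$.

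The right side of (15) is $\rho_0$-integrable. Hence the integral defining $\hat F$ converges absolutely, both almost surely and in $L^2$. By Fubini's theorem, $\hat F$ corresponds to $f=\int f_t\,\rho_0(dt)$. Thus $\mathbb E\hat F=f(0,0)=F$ by (1).

Since $\mathbb E\|\bar X_1-\bar X_2\|^2=\|\delta\|^2+\operatorname{tr}\Omega$ and $\mathbb EW_a=n_a\Sigma_a$, we get $\mathbb E\hat D=D$. The parameter $\theta$ was arbitrary, and $\hat D$ does not depend on it. The Lehmann–Scheffé theorem now gives part 1.

**STEP 4.** We compute the variance. By (8) and (11), the linear part of $f$ is $\frac12\sum_a\operatorname{tr}(GZ_a)$. Under Lemma A.3, affine functions of $(Z_1,Z_2)$ correspond to affine functions of $(W_1,W_2)$. Consequently,
$$
\hat F=F+\frac12\sum_a\operatorname{tr}\big[T_a(S_a-\Sigma_a)\big]+R,
$$
where $R$ is orthogonal to all affine functions of $(W_1,W_2)$, and $\mathbb ER^2$ equals the left side of (14).

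The sample means are independent of $(W_1,W_2)$, and
$$
\operatorname{Var}\|\bar X_1-\bar X_2\|^2=4\delta^\top\Omega\delta+2\operatorname{tr}\Omega^2,\qquad
\operatorname{Var}\operatorname{tr}(MS_a)=\frac2{n_a}\|\Sigma_a^{1/2}M\Sigma_a^{1/2}\|_F^2
$$
for symmetric $M$. It follows that
$$
\operatorname{Var}\hat D=V+4\,\mathbb ER^2 .
$$

UPPER BOUND. Put $y_{ij}=\max\{\min(s_i,s_j),s_r\}$. A change of variables gives
$$
\int c_ic_jb\,d\rho_0\le\int\min\{1,2ty_{ij}^2\}\,(1+2ty_{ij}^2)^{1/3}\rho_0(dt)=\mathsf C\,y_{ij}.
$$
Also,
$$
p^2s_r^2\le16r^2s_r^2\le16\sum_{i,j}\min(s_i,s_j)^2\le64H,
$$
so $\sum_{i,j}y_{ij}^2\le68H$. By (8) and (12), $\mathcal R(f)\le\mathsf CH/p^2$. Then (14) gives $\mathbb ER^2\le\mathsf CH/n^2$.

LOWER BOUND. Choose $a$ with $n_a=n$. By (8) and (11), the part of $f$ that is quadratic in $Z_a$ alone is $-\frac14\sum_{i,j}h_{ij}(Z_a)_{ij}^2$. Its squared Fischer norm is $\frac18\sum_{i\le j}h_{ij}^2\ge H/16$. For $|\kappa|=2$, we have $(\nu_a)_\kappa\le n(n+2)/4\le3n^2/4$. Hence $\mathbb ER^2\ge H/(12n^2)$. This completes part 2. ∎

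### B.2 Proof of Corollary 4.2

Since $\operatorname{tr}(T_a\Sigma_a)=F$, we have $\operatorname{tr}[(I-T_a)\Sigma_a(I-T_a)]=\tau-2F\le D$. Hence
$$
\Big\|\Sigma_a^{1/2}\Big(\frac{n_a}{N_a}I-T_a\Big)\Sigma_a^{1/2}\Big\|_F^2\le2LD+\frac{2\|\Sigma_a\|_F^2}{N_a^2}.
$$
Moreover, $\delta^\top\Omega\delta\le2LD/n$ and $\operatorname{tr}\Omega^2\le\tau^2/n^2$. Finally, $h_{ij}^2\le s_is_j/4$ gives $H\le F^2/4\le\tau^2/16$. These bounds prove the first claim.

For equal distributions, $\delta=0$, $T_a=I$ and $s_j=\lambda_j(\Sigma)$. Then $V\le\mathsf C\|\Sigma\|_F^2/n^2\le\mathsf CH/n^2$, which proves the second claim. ∎

### B.3 Proof of Proposition 4.4

We use the random-sign method of Ingster [14], which [6] applies to covariance testing. Let $Z$ be symmetric, with entries $\pm z_{ij}$ and independent uniform signs for $i\le j$, where
$$
z_{ij}^2=\frac{h_{ij}}{4N\sqrt H}.
$$
Then $\sum_{i,j}z_{ij}^4=1/(16N^2)$, and $\|Z\|_F^2\le p/(4N)\le1/4$ by Cauchy–Schwarz. The alternatives are the covariances $\Sigma_1(Z)$, in the notation of Appendix B.1 with base point $\Sigma_1=\Sigma_2=\Sigma$.

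SEPARATION. Let $\phi(x)$ be the distance between $\mathcal N(0,\Sigma_1(xZ))$ and $\mathcal N(0,\Sigma)$. Since $\phi\ge0$ and $\phi(0)=0$, we have $\phi'(0)=0$. Put $Q=\operatorname{diag}(q(t))\preceq I$ and $M=(Q^{-1}+xZ)^{-1}$. For $x\in[0,1]$, we have $M\succeq\frac23Q$. By (1), (10) and (8),
$$
\phi''(x)=2\int\operatorname{tr}[(MZ)^2]\,d\rho_0\ge\frac89\int\operatorname{tr}[(QZ)^2]\,d\rho_0=\frac49\sum_{i,j}h_{ij}z_{ij}^2=\frac{\sqrt H}{9N}.
$$
Thus $\phi(1)\ge\sqrt H/(18N)$ for every choice of signs.

INDISTINGUISHABILITY. Let $Z'$ be an independent copy of $Z$. By sufficiency and (7), the $\chi^2$ divergence of the mixture from the null satisfies
$$
1+\chi^2=\mathbb E\det(I-ZZ')^{-N/2}\le\mathbb E\exp\Big(\frac N2\operatorname{tr}(ZZ')+\frac N2\|ZZ'\|_F^2\Big).
$$
The inequality follows by expanding the logarithm, since $\|ZZ'\|_F\le1/2$. Hoeffding's lemma gives $\mathbb Ee^{N\operatorname{tr}(ZZ')}\le e^{1/16}$.

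Given $Z$, the quantity $\|ZZ'\|_F^2$ is a positive semi-definite quadratic form in the signs of $Z'$. Its matrix $A$ has trace
$$
\sum_j\Big(\sum_iz_{ij}^2\Big)^2\le\frac p{16N^2}\le\frac1{16N}.
$$
Linearising the square with a Gaussian vector and applying Hoeffding's lemma again, we get
$$
\mathbb E\big[e^{N\|ZZ'\|_F^2}\mid Z\big]\le\det(I-2NA)^{-1/2}\le(1-2N\operatorname{tr}A)^{-1/2}\le(8/7)^{1/2}.
$$
By Cauchy–Schwarz, $1+\chi^2\le e^{1/32}(8/7)^{1/4}<1.07$. The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac14$, which proves the claim. ∎

### B.4 Proof of Theorem 5.1

By symmetry, suppose that $N=N_1\le N_2$, so that $N\le p$. Fix $(\mu_2,\Sigma_2)$ such that the corresponding slice $\Theta_1$ of $\Theta$ is non-empty. Write $(\mu,\Sigma)$ for $(\mu_1,\Sigma_1)$. Let $\partial_\Sigma$ be the matrix with entries $\frac{1+\delta_{ij}}2\,\partial/\partial\Sigma_{ij}$, where $\delta_{ij}$ is the Kronecker symbol. Define the constant-coefficient operator
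$$
\mathcal L=\det\Big(2\partial_\Sigma-\frac1N\partial_\mu\partial_\mu^\top\Big).
$$
Choose a smooth, non-zero $\varphi\ge0$ with compact support in $\Theta_1$. Let $\pi$ be the signed measure with density $\mathcal L^*\varphi$, where $\mathcal L^*$ is the formal adjoint. Then $\int g\,d\pi=\int\varphi\,\mathcal Lg$ for every smooth $g$. In particular, $\pi$ has total mass zero.

**STEP 1.** We show that $\pi$ annihilates the law of the data. The characteristic function of the first sample at $(y_1,\dots,y_N)$ is
$$
\exp\Big(\mathrm i\,\mu^\top\sum_ly_l-\frac12\sum_ly_l^\top\Sigma y_l\Big).
$$
Applying $\mathcal L$ multiplies it by $\det\big(-\sum_l(y_l-\bar y)(y_l-\bar y)^\top\big)$. This determinant is zero, because the matrix has rank at most $N-1<p$. Hence the $\pi$-mixture of the laws of the data is the zero measure.

**STEP 2.** We show that $\pi$ does not annihilate $D$. First, $\mathcal L$ annihilates $\|\mu-\mu_2\|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_2$. Indeed, each entry of the operator matrix maps this polynomial to a constant, which settles the case $p\ge2$. If $p=1$, then $N=1$, and the result is $2-2=0$.

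Cayley's identity for symmetric matrices [7] states that
$$
\det(\partial_\Sigma)(\det\Sigma)^x=x\Big(x+\frac12\Big)\cdots\Big(x+\frac{p-1}2\Big)(\det\Sigma)^{x-1}.
$$
Differentiating at $x=0$ gives $\det(\partial_\Sigma)\log\det\Sigma=2^{1-p}(p-1)!/\det\Sigma$. Up to an additive constant, $\log\det(I+t\Sigma\Sigma_2)$ equals $\log\det(\Sigma+(t\Sigma_2)^{-1})$. By (1) and Fubini's theorem,
$$
\int D\,d\pi=-4(p-1)!\iint\frac{\varphi(\mu,\Sigma)}{\det(\Sigma+(t\Sigma_2)^{-1})}\,d\mu\,d\Sigma\,\rho_0(dt)<0 .
$$
So $\pi\ne0$. Its positive and negative parts have equal mass, and normalising them gives $\pi_+$ and $\pi_-$.

**STEP 3.** Suppose that $\tilde D$ is unbiased on $\Theta_1$. The Gaussian model is an exponential family. In its natural parameters, $\mathbb E_\theta|\tilde D|$ is a continuous factor times a convex function that is finite on an open set. It is therefore continuous, and so it is bounded on the support of $\pi$. Fubini's theorem and Step 1 then give $\int D\,d\pi=\int\mathbb E_\theta\tilde D\,d\pi=0$, which contradicts Step 2. The second distribution was fixed throughout, so it may be treated as known. ∎

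### B.5 Proof of Theorem 5.2

The estimators $\hat D^{(i)}$ are independent and unbiased, so part 1 follows from Corollary 4.2.

For part 2, take $\pi_\pm$ from Theorem 5.1, and let $2\epsilon=|\int D\,d\pi_+-\int D\,d\pi_-|$. Draw the $m$ tasks independently from $\pi_+$, or independently from $\pi_-$. The full data have the same law in both cases. Since $\bar D$ is bounded under both priors, there is nothing to prove if $\tilde D$ is not integrable under this law. Otherwise $\mathbb E_+\tilde D=\mathbb E_-\tilde D$, and
$$
\mathbb E_+|\tilde D-\bar D|+\mathbb E_-|\tilde D-\bar D|\ge|\mathbb E_+\bar D-\mathbb E_-\bar D|=2\epsilon .
$$
The supremum over tasks is at least the larger of the two terms on the left. ∎

## C Computation

Truncating the integral in (3) at $t_0$ and the series at degree $K$ gives the finite sum
$$
\frac1{2\pi}\sum_{k=1}^K\frac{t_0^{\,k-1/2}}{k-1/2}\,\Psi_k(W_1W_2).
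$$
By (15), truncating the integral changes $\hat F$ by at most $\mathsf Cp\,s_1^{2/3}t_0^{-1/6}$ in $L^2$. By (2), truncating the series adds an error of at most $t_0^{-1/2}4^{-K}$ once $K\ge2ep\sqrt{t_0\operatorname{tr}(W_1W_2)}$.

Only partitions that avoid the box $(3,2)$ contribute. There are $O(K^3)$ of these with size at most $K$, and the family is closed under taking sub-partitions. The branching recursion for Jack polynomials [16] expresses $J_\kappa$ in $l$ variables through the $J_\eta$ with $\eta\subseteq\kappa$ in $l-1$ variables, with explicit product coefficients. Given the eigenvalues of $W_1W_2$, it therefore evaluates the sum with a number of arithmetic operations polynomial in $p$ and $K$.

Consequently, given an upper bound $\bar s\ge s_1$, the estimator can be approximated to $L^2$ error $\epsilon$ with a number of arithmetic operations polynomial in $p$, $\bar s$, $1/\epsilon$ and $\operatorname{tr}(W_1W_2)$.
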